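\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\mathbb V\mathrm{ar}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\W}{\mathsf W}
\newcommand{\bF}{\mathbf F}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\title{Determinantal Likelihood and Gibbs Characterization of Spatial Hawkes Processes, with Gaussian Approximation Bounds for Symmetric Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
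\maketitle

\begin{abstract}
The points of a spatial Hawkes process have no time order from which a conditional intensity could be built. We show that the likelihood of a finite, completely observed, subcritical spatial Hawkes process is nevertheless an explicit determinant, and that the hidden genealogy is a weighted spanning forest. On $\R^d$, ratios of these determinants define a Papangelou intensity for every positive constant baseline and every non-negative integrable kernel. We prove that a stationary point process of finite intensity with this Papangelou intensity exists if and only if the kernel has integral less than $1/\e$. It is then unique, and it is a Hawkes process. Every stationary subcritical spatial Hawkes process arises in this way. For finite processes with a symmetric kernel the log-likelihood is concave, and we bound the Wasserstein and Kolmogorov distances between the score, in any bounded symmetric direction, and the Normal law. The constants depend only on the branching ratio. For linearly parametrized symmetric models with non-degenerate information, this gives a Wasserstein bound for the exact maximum likelihood estimator, of the optimal order $\Lambda^{-1/2}$ in the mean number $\Lambda$ of clusters.
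\end{abstract}

\section{Introduction}

A Hawkes process on the line has two equivalent descriptions. It is the point process with conditional intensity $\lambda+\sum_{s<t}g(t-s)$ \cite{H}, and it is a Poisson process of branching clusters \cite{HO}. The first description gives the likelihood in closed form, and with it maximum likelihood estimation \cite{O} and the reconstruction of the genealogy \cite{ZOV}. In space the points are not ordered, and the process is defined through the second description alone. This has been enough to find its spectrum \cite{BMR}, its pair correlation function \cite{MT} and its large deviations \cite{BT}. Khabou and Torrisi \cite{KT} used it to view counts as first order Poisson integrals, and obtained Gaussian approximation bounds in which the kernel $g$ enters only through its integral. The likelihood is a different kind of object, because it involves all the ways in which the observed points could be related. For spatial cluster and Cox models it is usually approximated by simulation, or replaced by a contrast built on moments (see \cite{MW,SY}).

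This article supplies the missing description in space. The density of a finite spatial Hawkes process is a determinant of the size of the pattern (Theorem \ref{thm:finite}). The stationary process is a Gibbs point process whose Papangelou intensity is a limit of ratios of such determinants (Theorem \ref{thm:stat}). This intensity characterizes it among stationary processes of finite intensity, and the Gibbs model has an exact existence threshold (Theorem \ref{thm:unique}). Together these results form a spatial counterpart of the Hawkes--Oakes theorem. They hold in the whole subcritical range, and require no decay, boundedness or symmetry of the kernel.

For finite processes with a symmetric kernel we then extend the kernel-free Gaussian approximation of \cite{KT} from counts to the score (Theorem \ref{thm:score}). In linear models with non-degenerate information we extend it to the maximum likelihood estimator, which is the solution of a convex program (Theorem \ref{thm:mle}). These statistical results assume that the process is completely observed. They do not cover a window cut out of a larger pattern.

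Section \ref{sec:model} introduces the model and Section \ref{sec:informal} describes the results informally. Finite and stationary processes are treated in Sections \ref{sec:finite} and \ref{sec:gibbs}, and the score in Section \ref{sec:score}. Sections \ref{sec:mle} and \ref{sec:decl} contain the applications to estimation and to declustering. Earlier work is discussed in Section \ref{sec:lit}, and open questions in Section \ref{sec:concl}. The lemmas are proved in Section \ref{sec:lemmas}.

\section{Spatial Hawkes processes and random forests}\label{sec:model}

Let $E$ be a Polish space with a $\sigma$-finite diffuse measure $\dd x$. We identify simple point configurations with sets, and write $|\xi|$ for the cardinality of $\xi$. On finite configurations we use the measure
\[
\int\psi(\xi)\,\dd\xi:=\sum_{n\geq0}\frac1{n!}\int_{E^n}\psi(\{x_1,\ldots,x_n\})\,\dd x_1\cdots\dd x_n .
\]
The letter $G$ denotes a standard Normal random variable. The Wasserstein distance $d_W(X,G)$ is the supremum of $|\E\psi(X)-\E\psi(G)|$ over $1$-Lipschitz functions $\psi$. The Kolmogorov distance $d_K(X,G)$ is the same supremum over indicators of half-lines.

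\subsection{The model}

Let $\lambda:E\to[0,\infty)$ and $g:E^2\to[0,\infty)$ be measurable, and assume the stability condition
\[
m(y):=\int_Eg(y,x)\,\dd x\leq h<1,\qquad y\in E.
\]
The \emph{immigrants} form a Poisson process with intensity $\lambda$. Independently, every point $y$ produces \emph{children} according to a Poisson process with intensity $g(y,\cdot)$. The \emph{spatial Hawkes process} $N$ is the set of the points of all generations. Its \emph{genealogy} is the map $F:N\to N\cup\{\partial\}$ which sends each child to its parent and each immigrant to an extra symbol $\partial$. Only $N$ is observed.

An immigrant and its descendants form a finite rooted tree $c$, called a cluster. We write $c$ also for its set of points. The clusters form a Poisson process $\Pi$, whose mean measure is denoted by $\mu$. We set $\Pi(u):=\sum_{c\in\Pi}u(c)$ and $\mu(u):=\int u\,\dd\mu$. The Mecke equation
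\begin{equation}\label{eq:mecke}
\E\sum_{c\in\Pi}\Phi(c,\Pi\setminus\{c\})=\int\E\Phi(c,\Pi)\,\mu(\dd c),\qquad\Phi\geq0,
\end{equation}
holds, and it characterizes the Poisson process with mean measure $\mu$ \cite[Theorem 4.1]{LP}. We consider two cases.

\noindent$(i)$ The process is \emph{finite} if $\Lambda:=\int\lambda(x)\,\dd x<\infty$. Examples are processes on $\R^d$ with immigration in a set of finite volume, processes on a torus or a sphere, and processes confined to a bounded habitat $E$. Compound and multivariate processes are included, by making the mark or the type part of the point. Let $Z$ be the total progeny of a Galton--Watson process with one ancestor and Poisson offspring law of mean $h$. By stochastic domination,
\begin{equation}\label{eq:moments}
\int|c|^k\mu(\dd c)\leq\Lambda\,\E Z^k<\infty,\qquad k\geq1.
\end{equation}
\noindent$(ii)$ The process is \emph{stationary} if $E=\R^d$ with Lebesgue measure, $\lambda>0$ is constant and $g(y,x)=g(x-y)$. In this case $h:=\int g(x)\,\dd x$.

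\subsection{Forests and Kirchhoff matrices}

Set $w(x,\partial):=\lambda(x)$, $w(x,x):=0$ and $w(x,y):=g(y,x)$ for $y\neq x$. Given a configuration $\xi$, put $D_\xi(x):=\sum_{y\in\xi\cup\{\partial\}}w(x,y)$. The \emph{Kirchhoff matrix} $L_\xi$ is indexed by the points of $\xi$, and its entries are
\begin{equation}\label{eq:L}
L_\xi(x,x):=D_\xi(x)=\lambda(x)+\sum_{y\in\xi\setminus\{x\}}g(y,x),\qquad L_\xi(x,y):=-g(y,x)\quad(y\neq x).
\end{equation}
Let $V\subset\xi$ be finite. A \emph{forest on $V$ in $\xi$} is a map $f:V\to\xi\cup\{\partial\}$ without cycles. Its weight is $w(f):=\prod_{x\in V}w(x,f(x))$. A point $x'$ is a \emph{root} if $f(x')=\partial$. We write $r(x)=x'$ if $x'$ is a root which belongs to the sequence $x,f(x),f(f(x)),\ldots$.

Let $L_{\xi,V}$ be the principal submatrix of $L_\xi$ indexed by $V$. When it is invertible, we denote its inverse by $K_{\xi,V}$, with the convention $K_{\xi,V}(y,\cdot):=0$ for $y\notin V$. We then let $\W_{\xi,V}$ be the probability on forests which is proportional to $w(f)$. If $V=\xi$, the index $V$ is dropped. The empty determinant equals $1$.

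\subsection{Papangelou intensities}

A simple point process $\xi$ on $\R^d$ has \emph{Papangelou intensity} $R$ if
\begin{equation}\label{eq:GNZ}
\E\sum_{x\in\xi}\psi(x,\xi\setminus\{x\})=\E\int_{\R^d}\psi(x,\xi)R(x,\xi)\,\dd x\qquad\text{for all measurable }\psi\geq0.
\end{equation}
Informally, $R(x,\xi)\,\dd x$ is the probability of a point in $\dd x$ given the rest of the pattern. The solutions of \eqref{eq:GNZ} are the Gibbs point processes associated with $R$, see \cite{Ge,NZ}. We say that $\xi$ has \emph{bounded intensity} if $\sup_x\E|\xi\cap(x+[0,1]^d)|<\infty$.

\section{Informal description of the results}\label{sec:informal}

\noindent$(i)$ The likelihood of a finite process is $\exp(-\Lambda-\sum_{x\in N}m(x))\det L_N$, and the conditional law of its genealogy is $\W_N$. The reason is that, for Poisson offspring, the probability of a genealogy is a product over its edges times a factor which depends on $N$ only. The matrix-tree theorem performs the sum.

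\noindent$(ii)$ A stationary process has Papangelou intensity $\e^{-h}\det L_{N\cup\{x\}}/\det L_N$, the ratio being defined as a limit. For the converse we start from a Gibbs process and equip it with an artificial genealogy, drawn from the forest measure. The Gibbs equation becomes a rule for removing leaves. Iterating this rule gives the Mecke equation for the finite trees, and we show that there are no other trees. The threshold $1/\e$ comes from Cayley's formula.

\noindent$(iii)$ For a finite process with a symmetric kernel, the score $U$ in a bounded direction satisfies $d_W(U/\sigma,G)\leq16\,\Lambda\,\E Z^6/\sigma^3$, where $\sigma^2=\Var(U)$. The score is not a sum over clusters, but it is the conditional expectation of one. This yields a Stein identity in which the observed information is the main term. Deleting a cluster changes the score and the observed information by at most a multiple of the total degree of its points in a resampled genealogy. On average, resampled degrees are controlled by the true ones. No geometry is involved, and this is why the kernel does not appear in the constants.

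\noindent$(iv)$ Concavity transfers the bound to the maximum likelihood estimator. Finally, for every kernel, the number of immigrants in a region satisfies explicit Gaussian approximation bounds conditionally on the pattern.

\section{Likelihood and genealogy of finite processes}\label{sec:finite}

The following lemma collects classical facts on forests \cite{Tu,Ch,BP}.

\begin{Lemma}\label{le:forest}
Let $V\subset\xi$ be finite, with $D_\xi(x)<\infty$ for $x\in V$. Then $\det L_{\xi,V}=\sum_fw(f)$, where the sum is over the forests on $V$ in $\xi$. If this number is positive, then $\W:=\W_{\xi,V}$ and $K:=K_{\xi,V}$ satisfy
\begin{align}
\W(f(x)=y_x\text{ for all }x\in A)&=\prod_{x\in A}w(x,y_x)\,\det\big[K(x,x')-K(y_x,x')\big]_{x,x'\in A},\label{eq:cyl}\\
\W(r(x)=x')&=K(x,x')\lambda(x'),\label{eq:root}
\end{align}
for $A\subset V$, $y_x\in\xi\cup\{\partial\}$ and $x,x'\in V$. Moreover, if the event $\mathcal A$ does not depend on the coordinate $f(x)$, then
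\begin{equation}\label{eq:cut}
\lambda(x)\,\W(\mathcal A,\,f(x)=y)\leq w(x,y)\,\W(\mathcal A,\,f(x)=\partial).
\end{equation}
\end{Lemma}

\begin{Theorem}\label{thm:finite}
Let $N$ be a finite spatial Hawkes process. Then:\\
$(i)$ The law of $N$ has density
\begin{equation}\label{eq:lik}
j_{\lambda,g}(\xi)=\exp\Big(-\int_E\lambda(x)\,\dd x-\sum_{y\in\xi}m(y)\Big)\det L_\xi
\end{equation}
with respect to $\dd\xi$.\\
$(ii)$ Given $N$, the genealogy $F$ has law $\W_N$.\\
$(iii)$ For every finite $\xi$, the function $(\lambda,g)\mapsto\log j_{\lambda,g}(\xi)\in[-\infty,\infty)$ is concave on the set of parameters with $g$ symmetric.
\end{Theorem}

\noindent{\it Proof.}\\
Generation $0$ has density $\e^{-\Lambda}\prod_{x\in\xi_0}w(x,\partial)$. Given the earlier generations, generation $k$ together with its parent map $f:\xi_k\to\xi_{k-1}$ is a Poisson process on $E\times\xi_{k-1}$. Its density is
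\[
\exp\Big(-\sum_{y\in\xi_{k-1}}m(y)\Big)\prod_{x\in\xi_k}w(x,f(x)).
\]
Multiply these densities up to the first empty generation, which exists almost surely. By the multinomial theorem, integrating against $\dd\xi_0\cdots\dd\xi_k$ is the same as integrating against $\dd\xi$ and summing over the ordered partitions $(\xi_0,\ldots,\xi_k)$ of $\xi$. Every forest on $\xi$ comes from exactly one partition into non-empty generations. Hence
\begin{equation}\label{eq:joint}
\E\Psi(N,F)=\int\e^{-\Lambda-\sum_{y\in\xi}m(y)}\sum_fw(f)\Psi(\xi,f)\,\dd\xi,\qquad\Psi\geq0.
\end{equation}
Parts $(i)$ and $(ii)$ follow by Lemma \ref{le:forest}. If $g$ is symmetric, then $L_\xi$ is symmetric and diagonally dominant, and so it is positive semidefinite. Both $L_\xi$ and the exponent in \eqref{eq:lik} are linear in $(\lambda,g)$. Part $(iii)$ follows from the concavity of $\log\det$ on positive semidefinite matrices.\\
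$\square$

Restricting \eqref{eq:joint} to the event that there is exactly one cluster gives
\begin{equation}\label{eq:mu}
\int\Psi\,\dd\mu=\int\e^{-\sum_{y\in\xi}m(y)}\sum_{f\text{ with one root}}w(f)\Psi(\xi,f)\,\dd\xi.
\end{equation}
This holds in the stationary case too, as one sees by restricting the immigration to large balls.

\begin{Example}
On a time interval, with $g(y,x)=0$ for $x\leq y$, the matrix $L_\xi$ is triangular. Then \eqref{eq:lik} is the classical likelihood, with the product of the conditional intensities at the points. If $E$ has measure $1$, $\lambda$ is constant and $g\equiv h$, then $\det L_\xi=\lambda(\lambda+hn)^{n-1}$ for $|\xi|=n$, and we recover the generalized Poisson law of $|N|$. In general, once its entries are known, the determinant takes $O(|\xi|^3)$ arithmetic operations.
\end{Example}

\section{Stationary processes as Gibbs point processes}\label{sec:gibbs}

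\subsection{Forests on infinite configurations}

In this subsection $\lambda>0$ is a constant and $g:\R^d\to[0,\infty)$ is integrable. The stability condition is not needed. A locally finite set $\xi\subset\R^d$ is \emph{admissible} if
\[
\sum_{y\in\xi\setminus\{x\}}\big(g(x-y)+g(y-x)\big)<\infty\qquad\text{for all }x\in\xi.
\]
The \emph{ancestral walk} on $\xi$ jumps from $x$ to $y\in\xi\cup\{\partial\}$ with probability $w(x,y)/D_\xi(x)$, and stops at $\partial$. We define $\lambda K_\xi(x,x')$ as the probability that the walk started at $x$ reaches $\partial$ by a jump from $x'$.

\begin{Lemma}\label{le:wired}
Let $\xi$ be admissible, and let the finite sets $V$ increase to $\xi$.\\
$(i)$ The finite-dimensional marginals of $\W_{\xi,V}$ converge to those of a probability $\W_\xi$ on the maps $f:\xi\to\xi\cup\{\partial\}$ without cycles. It satisfies \eqref{eq:cyl} with $K=K_\xi$, and it satisfies \eqref{eq:cut}.\\
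$(ii)$ If $x\notin\xi$ and $\xi\cup\{x\}$ is admissible, then the limit
\begin{equation}\label{eq:R}
R_{\lambda,g}(x,\xi):=\lim_{V\uparrow\xi}\frac{\det L_{\xi\cup\{x\},V\cup\{x\}}}{\det L_{\xi,V}}
\end{equation}
exists in $(0,\infty)$. For every $y\in\xi\cup\{\partial\}$,
\begin{equation}\label{eq:childless}
R_{\lambda,g}(x,\xi)\,\W_{\xi\cup\{x\}}\big(x\text{ is childless},\,f(x)=y,\,f|_\xi\in\cdot\,\big)=w(x,y)\,\W_\xi(\cdot).
\end{equation}
\end{Lemma}

We set $R_{\lambda,g}(x,\xi):=0$ for all other pairs $(x,\xi)$. The limits do not depend on the choice of the sets $V$, so they commute with translations. Note also that $R_{t\lambda,tg}=tR_{\lambda,g}$ for $t>0$.

\subsection{The genealogy and the Papangelou intensity}

\begin{Theorem}\label{thm:stat}
Let $N$ be a stationary spatial Hawkes process with parameters $(\lambda,g)$ and $h<1$. Then:\\
$(i)$ Given $N$, the genealogy has law $\W_N$, and the ancestral walk on $N$ reaches $\partial$ almost surely.\\
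$(ii)$ The process $N$ has Papangelou intensity $\e^{-h}R_{\lambda,g}$.
\end{Theorem}

\noindent{\it Proof.}\\
Clusters are finite, and $\E\sum_{y\in N}(g(x-y)+g(y-x))<\infty$ for each fixed $x$. By \eqref{eq:mecke}, $N$ is almost surely admissible, and so is $N\cup\{x\}$ for almost every $x$.\\
\noindent{\it Proof of Part $(i)$.} Enumerate the points of $N$ by a rule which depends on $N$ only. Let $B_k$ be the centered ball of radius $k$, and let $N_k$ be the union of the clusters rooted in $B_k$. Let $\mathcal F_k$ be generated by the set $N_k$ and by the clusters rooted outside $B_k$, with their genealogy. These $\sigma$-fields decrease to some $\mathcal F_\infty\supset\sigma(N)$.

The set $N_k$ is a finite Hawkes process with baseline $\lambda\mathbf 1_{B_k}$, and it is independent of the other clusters. By Theorem \ref{thm:finite}, its genealogy given $\mathcal F_k$ follows the corresponding forest measure. Let $K_k$ be the inverse of its Kirchhoff matrix. For $x,x'\in N$, reverse martingale convergence gives
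\[
q_k(x,x'):=\P(r(x)=x'\mid\mathcal F_k)\longrightarrow q(x,x'):=\P(r(x)=x'\mid\mathcal F_\infty)\quad\text{a.s.}
\]
For large $k$ we have $x,x'\in N_k\cap B_k$. Then $q_k(\cdot,x')=\lambda K_k(\cdot,x')$ on $N_k$ by \eqref{eq:root}, and therefore
\[
D_{N_k}(x)q_k(x,x')-\sum_{y\in N_k}w(x,y)q_k(y,x')=\lambda\mathbf 1_{\{x=x'\}}.
\]
Let $P$ be the transition matrix of the ancestral walk on $N$, restricted to $N\times N$. By dominated convergence,
\[
q(\cdot,x')=Pq(\cdot,x')+\frac{\lambda}{D_N(x')}\mathbf 1_{\{x'\}}.
\]
The function $\lambda K_N(\cdot,x')$ is the smallest non-negative solution of this equation. So $\psi:=q(\cdot,x')-\lambda K_N(\cdot,x')$ is non-negative and satisfies $\psi=P\psi$. Moreover
\[
\E\sum_{x'\in N\cap B_k}\sum_{x\in N}q(x,x')=\lambda\,\mathrm{Leb}(B_k)\,\E Z<\infty,\qquad k\geq1.
\]
Hence $\psi$ is summable, and it attains its maximum at some point $x_0$. There we have $\psi(x_0)\leq(1-\lambda/D_N(x_0))\psi(x_0)$, which forces $\psi=0$.

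Thus $q=\lambda K_N$. Since $\sum_{x'}q(x,x')=1$, the walk reaches $\partial$ almost surely. Furthermore $K_k\to K_N$ pointwise. Passing to the limit in \eqref{eq:cyl} shows that $F$ has law $\W_N$ given $\mathcal F_\infty$, and hence given $N$.\\
\noindent{\it Proof of Part $(ii)$.} Write $\bF:=(N,F)$, and write $\bF-x$ for the forest with a childless point $x$ removed. We claim that, for $\Phi\geq0$,
\begin{equation}\label{eq:leafH}
\E\sum_{x\text{ childless}}\Phi(x,F(x),\bF-x)=\e^{-h}\,\E\int\sum_{y\in N\cup\{\partial\}}w(x,y)\Phi(x,y,\bF)\,\dd x.
\end{equation}
On the left, apply \eqref{eq:mecke} to the cluster which contains $x$. By \eqref{eq:mu}, clusters with a single point have intensity $\e^{-h}\lambda\,\dd x$, and they give the term $y=\partial$. Any other pair formed by a cluster and one of its childless points arises in a unique way by attaching $x$ to a point $y$ of a smaller cluster $c'$. By \eqref{eq:mu}, its measure is $\e^{-h}w(x,y)\,\dd x\,\mu(\dd c')$. Applying \eqref{eq:mecke} to $c'$ in the opposite direction gives the terms $y\in N$. This proves \eqref{eq:leafH}.

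Now choose $\Phi(x,y,(\xi,f)):=\psi(x,\xi)/\W_{\xi\cup\{x\}}(x\text{ is childless})$, with $\psi\geq0$. By Part $(i)$, the left-hand side of \eqref{eq:leafH} becomes $\E\sum_{x\in N}\psi(x,N\setminus\{x\})$. Summing \eqref{eq:childless} over $y$ shows that the right-hand side becomes $\e^{-h}\E\int\psi(x,N)R_{\lambda,g}(x,N)\,\dd x$.\\
$\square$

\begin{Remark}
Wilson's algorithm \cite{W} generates $\W_{N,V}$ from loop-erased ancestral walks stopped on leaving $V$. By Part $(i)$ the unstopped walks are finite. So the parents of any finite set of points can be sampled exactly, given the infinite pattern, with finitely many steps of the walk.
\end{Remark}

\subsection{Uniqueness and the existence threshold}

\begin{Theorem}\label{thm:unique}
Let $a>0$, let $\gamma:\R^d\to[0,\infty)$ be integrable, and set $\beta:=\int\gamma(x)\,\dd x$. Consider the stationary simple point processes with bounded intensity and Papangelou intensity $R_{a,\gamma}$.\\
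$(i)$ If $\beta\geq1/\e$, there is no such process.\\
$(ii)$ If $\beta<1/\e$, there is exactly one in law. It is the stationary spatial Hawkes process with parameters $(\e^ha,\e^h\gamma)$, where $h\in[0,1)$ solves $h\e^{-h}=\beta$.\\
If $\gamma$ is even, both statements remain true without the assumption of stationarity.
\end{Theorem}

Taking $(a,\gamma)=\e^{-h}(\lambda,g)$, we see that the Papangelou intensity in Theorem \ref{thm:stat} characterizes the Hawkes process within this class, for every $h<1$.

The proof uses the following lemma. Call a set of points of a forest \emph{closed} if it contains all the children of its elements. A closed set $V$ can be removed from $\bF$, and we write $\bF-V$ for what remains.

\begin{Lemma}\label{le:prune}
Let $\bF=(\xi,F)$ consist of a simple point process $\xi$ on $\R^d$ and a random map $F:\xi\to\xi\cup\{\partial\}$ without cycles. Suppose that, for all $\Phi\geq0$,
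\begin{equation}\label{eq:leaf}
\E\sum_{x\text{ childless}}\Phi(x,F(x),\bF-x)=\E\int\sum_{y\in\xi\cup\{\partial\}}w(x,y)\Phi(x,y,\bF)\,\dd x.
\end{equation}
Then, for all $\Phi\geq0$,
\begin{equation}\label{eq:prune}
\E\sum_{V\subset\xi\text{ finite and closed}}\Phi(V,F|_V,\bF-V)=\E\int\sum_fw(f)\Phi(V,f,\bF)\,\dd V,
\end{equation}
where $f$ ranges over the forests on $V$ in $\xi\cup V$.
\end{Lemma}

\noindent{\it Proof of Theorem \ref{thm:unique}.}\\
If $\beta<1/\e$, then $\int\e^h\gamma=h$ and $\e^{-h}R_{\e^ha,\e^h\gamma}=R_{a,\gamma}$. So existence follows from Theorem \ref{thm:stat}. Conversely, let $\xi$ have bounded intensity and Papangelou intensity $R_{a,\gamma}$. Assume that $\xi$ is stationary or that $\gamma$ is even. In this proof the weights $w$ are built from $(a,\gamma)$. We proceed in four steps.\\
\noindent{\it Step 1: An artificial genealogy.} The function $R_{a,\gamma}(x,\xi)$ vanishes unless $\xi\cup\{x\}$ is admissible. By \eqref{eq:GNZ}, $\xi$ is therefore almost surely admissible. Since the intensity is bounded and $\gamma$ is integrable, $\xi\cup\{x\}$ is admissible for almost every $x$. Given $\xi$, draw $F$ from $\W_\xi$. On the left of \eqref{eq:leaf}, condition on $\xi$, apply \eqref{eq:GNZ} and then apply \eqref{eq:childless}. The result is the right-hand side. So \eqref{eq:leaf} holds, and with it \eqref{eq:prune}.\\
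\noindent{\it Step 2: The finite components.} A finite component of the forest is a finite closed set $V$ which has exactly one root and satisfies $F(V)\subset V\cup\{\partial\}$. Removing it leaves the other components unchanged. So \eqref{eq:prune} says that the finite components satisfy the Mecke equation, with the $\sigma$-finite measure
\[
\int\Psi\,\dd\nu:=\int\sum_{f:V\to V\cup\{\partial\}\text{ a forest with one root}}w(f)\Psi(V,f)\,\dd V.
\]
They form a Poisson process with mean measure $\nu$.

There are $n^{n-1}$ rooted trees on $n$ labelled vertices. Hence the trees with $n$ points and root in the unit cube have $\nu$-measure $a\beta^{n-1}n^{n-1}/n!$. As $\nu$ is translation invariant, the points of the finite components have intensity
\[
a\sum_{n\geq1}\frac{n^n}{n!}\beta^{n-1}.
\]
By Stirling's formula this is infinite when $\beta\geq1/\e$, which proves Part $(i)$.

From now on let $\beta=h\e^{-h}$ with $h<1$, and set $(\lambda,g):=\e^h(a,\gamma)$. By \eqref{eq:mu}, $\nu$ is the measure $\mu$ of the Hawkes process with parameters $(\lambda,g)$. So the finite components form this Hawkes process. Comparing the intensities of the roots, we also get
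\begin{equation}\label{eq:tree}
\sum_{n\geq1}\frac{n^{n-1}}{n!}\beta^{n-1}=\frac{\lambda}{a}=\e^h.
\end{equation}
It remains to show that $\xi$ has no other points.\\
\noindent{\it Step 3: Every point has finitely many descendants.} We first treat the roots. If $\xi$ is stationary, then so is $\bF$. With $C:=[0,1)^d$, a summation over the integer translates of $C$ gives
\[
\E\sum_{x'\in\xi\cap C}|\{x:r(x)=x'\}|=\E|\{x\in\xi\cap C:r(x)\text{ exists}\}|<\infty.
\]
If instead $\gamma$ is even, then $K_\xi$ is symmetric. The event $\{r(x)=x'\}$ is a countable disjoint union of cylinder events. By \eqref{eq:root} and Fatou's lemma,
\[
\sum_{x\in\xi}\W_\xi(r(x)=x')\leq\sum_{x\in\xi}aK_\xi(x,x')=\sum_{x\in\xi}aK_\xi(x',x)\leq1.
\]
In both cases, almost surely every root has finitely many descendants.

Now let $\mathcal A_x$ be the event that $x$ has infinitely many descendants. It does not depend on $f(x)$. Summing \eqref{eq:cut} over $y$ gives $a\W_\xi(\mathcal A_x)\leq D_\xi(x)\W_\xi(\mathcal A_x,\,f(x)=\partial)=0$.\\
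\noindent{\it Step 4: The intensity.} Associate with each point $x$ the set $V$ formed by $x$ and its descendants. By Step 3, this is a bijection between $\xi$ and the finite closed sets in which exactly one point is mapped outside the set by $F$. Apply \eqref{eq:prune} to these sets. By \eqref{eq:tree}, the total weight of the trees which descend from a given point $x$ is $\e^h$. So the intensity measure $M$ of $\xi$ satisfies
\[
M(\dd x)=\e^h\,\E D_\xi(x)\,\dd x=\Big(\lambda+\int g(x-y)M(\dd y)\Big)\dd x.
\]
Iterate this equation. Since the intensity is bounded, $(g^{*k}*M)(B)=O(h^k)$ for every bounded set $B$. Therefore $M(\dd x)=\lambda(1-h)^{-1}\dd x$. The finite components alone have this intensity, so they exhaust $\xi$.\\
$\square$

\section{Gaussian approximation of the score}\label{sec:score}

In this section $N$ is a finite spatial Hawkes process and $g$ is symmetric. A \emph{bounded direction} is a pair of measurable functions $(\dot\lambda,\dot g)$ such that $\dot g$ is symmetric, $|\dot\lambda|\leq\lambda$ and $|\dot g|\leq g$. We build $\dot w$, $\dot m$ and $\dot L_\xi$ from $(\dot\lambda,\dot g)$ by the formulas which give $w$, $m$ and $L_\xi$. When $\det L_\xi>0$, the first two derivatives of $t\mapsto\log j_{\lambda+t\dot\lambda,g+t\dot g}(\xi)$ at $t=0$ are $U(\xi)$ and $-J(\xi)$, where
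\[
U(\xi):=\tr(K_\xi\dot L_\xi)-\int\dot\lambda(x)\,\dd x-\sum_{x\in\xi}\dot m(x),\qquad J(\xi):=\tr(K_\xi\dot L_\xi K_\xi\dot L_\xi).
\]
Thus $U:=U(N)$ is the score and $J:=J(N)$ is the observed information.

\begin{Theorem}\label{thm:score}
Let $N$ be a finite spatial Hawkes process with a symmetric kernel, and let $(\dot\lambda,\dot g)$ be a bounded direction. Then
\[
\E U=0,\qquad\sigma^2:=\Var(U)=\E J\leq\Lambda\,\E Z,\qquad\Var(J)\leq16\,\Lambda\,\E Z^4.
\]
If $\sigma>0$, then
\[
d_W(U/\sigma,G)\leq16\,\E Z^6\,\frac{\Lambda}{\sigma^3}\qquad\text{and}\qquad d_K(U/\sigma,G)\leq86\,\E Z^{20}\,\frac{\Lambda}{\sigma^3}.
\]
\end{Theorem}

\begin{Remark}\label{re:sharp}
The moments of $Z$ depend on $h$ only, and we have not tried to optimize the constants. When $\sigma^2$ is of order $\Lambda$, both bounds are of order $\Lambda^{-1/2}$. This cannot be improved for any $h$. Indeed, if $m\equiv h$ and $(\dot\lambda,\dot g)=(\lambda,g)$, then $U=(1-h)|N|-\Lambda$ is a lattice variable with variance $\Lambda/(1-h)$.
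\end{Remark}

The proof rests on two lemmas. For $x\in N$, let $d(x)$ be one plus the number of children of $x$. Set
\[
\bar d(x):=\E[d(x)\mid N],\qquad\delta_c:=\sum_{x\in c}\bar d(x)\geq|c|,\qquad c\in\Pi.
\]
Almost surely $\det L_{N\setminus c}>0$ for every $c\in\Pi$, because the other clusters form a forest of positive weight.

\begin{Lemma}\label{le:delete}
Almost surely, for every $c\in\Pi$,
\[
|U(N)-U(N\setminus c)|\leq2\delta_c\qquad\text{and}\qquad|J(N)-J(N\setminus c)|\leq4\delta_c.
\]
\end{Lemma}

\begin{Lemma}\label{le:degree}
For every integer $k\geq1$, we have $\E\big[\sum_{c\in\Pi}\delta_c^k\,\big|\,N\big]\leq\E\big[\sum_{c\in\Pi}|c|^{2k}\,\big|\,N\big]$.
\end{Lemma}

\noindent{\it Proof of Theorem \ref{thm:score}.}\\
We proceed in four steps.\\
\noindent{\it Step 1: The score is a conditional expectation of a Poisson integral.} Let $\phi:=\dot w/w\in[-1,1]$, with $0/0:=0$. For a cluster $c$, put
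\[
u(c):=\sum_{x\in c}\big(\phi(x,F(x))-\dot m(x)\big),\qquad v(c):=\sum_{x\in c}\phi(x,F(x))^2,
\]
and let $X:=\Pi(u)$. Then $|u(c)|\leq2|c|$ and $0\leq v(c)\leq|c|$. The variable $X-\int\dot\lambda$ is the sum, over the generations, of the integrals of $\phi$ against the conditionally compensated Poisson processes of births. These integrals are centered and orthogonal, and so
\[
\mu(u)=\int\dot\lambda(x)\,\dd x,\qquad\mu(u^2)=\Var(X)=\mu(v).
\]
By Lemma \ref{le:forest} and Theorem \ref{thm:finite},
\[
\frac{\det(L_N+t\dot L_N)}{\det L_N}=\E\Big[\prod_{x\in N}\big(1+t\phi(x,F(x))\big)\,\Big|\,N\Big].
\]
Differentiating the logarithm twice at $t=0$, we obtain
\begin{equation}\label{eq:UJ}
U=\E[X\mid N]-\mu(u),\qquad J=\E[\Pi(v)\mid N]-\Var(X\mid N).
\end{equation}
In particular $U$ and $J$ have moments of all orders, $\E U=0$, and
\[
\E J=\Var(X)-\E\Var(X\mid N)=\sigma^2\leq\mu(v)\leq\Lambda\,\E Z.
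\]
The Poincar\'e inequality \cite[Theorem 18.7]{LP} states that $\Var(J)\leq\int\E(J(N\cup c)-J(N))^2\mu(\dd c)$. Together with \eqref{eq:mecke}, \eqref{eq:moments} and the two lemmas, it yields
\[
\Var(J)\leq\E\sum_{c\in\Pi}\big(J(N)-J(N\setminus c)\big)^2\leq16\,\E\sum_{c\in\Pi}\delta_c^2\leq16\,\Lambda\,\E Z^4.
\]
\noindent{\it Step 2: A Stein identity.} Set
\[
\Delta_c:=U(N)-U(N\setminus c),\qquad\Gamma:=\E\Big[\sum_{c\in\Pi}u(c)\Delta_c\,\Big|\,N\Big].
\]
Let $\psi$ be bounded. For a fixed cluster $c$, the variable $\psi(N\cup c)$ is a function of $N$. Hence \eqref{eq:mecke} and \eqref{eq:UJ} give
\begin{align*}
\E\Big[\psi(N)\sum_{c\in\Pi}u(c)U(N\setminus c)\Big]&=\int u(c)\,\E[\psi(N\cup c)\,U]\,\mu(\dd c)\\
&=\int u(c)\,\E\big[\psi(N\cup c)(X-\mu(u))\big]\,\mu(\dd c)\\
&=\E\big[\psi(N)\big(X^2-\Pi(u^2)-X\mu(u)\big)\big].
\end{align*}
On the other hand, $\E[XU\mid N]=\E[X\mid N]^2-\E[X\mid N]\mu(u)$. Subtracting, we find
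\[
\Gamma=\E[\Pi(u^2)\mid N]-\Var(X\mid N)=J+\E[\Pi(u^2-v)\mid N].
\]
The variable $\Pi(u^2-v)$ is centered. Since $|u(c)^2-v(c)|\leq4|c|^2$, its variance is at most $16\Lambda\E Z^4$. Therefore
\begin{equation}\label{eq:Gamma}
\E|\Gamma-\sigma^2|\leq8\sqrt{\Lambda\,\E Z^4}.
\end{equation}
Let $S:=U/\sigma$, and let $\varphi$ be bounded and continuously differentiable with $|\varphi'|\leq1$. By \eqref{eq:UJ} and \eqref{eq:mecke},
\[
\E[U\varphi(S)]=\E[(X-\mu(u))\varphi(S)]=\E\sum_{c\in\Pi}u(c)\big(\varphi(S)-\varphi(S-\Delta_c/\sigma)\big).
\]
Expand the increment to first order and use \eqref{eq:Gamma}. This gives
\begin{equation}\label{eq:stein}
\big|\E[\varphi'(S)-S\varphi(S)]\big|\leq\frac{8\sqrt{\Lambda\,\E Z^4}}{\sigma^2}+\mathcal R,
\end{equation}
where
\[
\mathcal R:=\frac1\sigma\,\E\sum_{c\in\Pi}|u(c)|\,\Big|\int_0^{\Delta_c/\sigma}\big(\varphi'(S)-\varphi'(S-t)\big)\,\dd t\Big|.
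\]
Recall that $|u(c)|\leq2\delta_c$ and $|\Delta_c|\leq2\delta_c$.\\
\noindent{\it Step 3: The Wasserstein distance.} If $\psi$ is $1$-Lipschitz, Stein's equation $\varphi'(s)-s\varphi(s)=\psi(s)-\E\psi(G)$ has a bounded solution with $|\varphi'|\leq1$ and $|\varphi''|\leq2$, see \cite[Lemma 2.4]{CGS}. By Lemma \ref{le:degree},
\[
\mathcal R\leq\frac8{\sigma^3}\,\E\sum_{c\in\Pi}\delta_c^3\leq\frac{8\Lambda\,\E Z^6}{\sigma^3}.
\]
Since $\sigma^2\leq\Lambda\E Z$, the first term on the right of \eqref{eq:stein} obeys the same bound.\\
\noindent{\it Step 4: The Kolmogorov distance.} Set $\kappa:=d_K(S,G)$, $b:=\Lambda\E Z^{20}$, $\eta:=b/\sigma^3$ and $\varepsilon:=16\eta$. As $\sigma^2\leq b$, we have $b^{-1/2}\leq1/\sigma\leq\eta$. We may assume $\eta\leq1$, and then $b\geq1$.

Let $\psi_z$ equal $1$ on $(-\infty,z]$, equal $0$ on $[z+\varepsilon,\infty)$, and be linear in between. Then
\begin{equation}\label{eq:smooth}
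\kappa\leq\sup_{z\in\R}|\E\psi_z(S)-\E\psi_z(G)|+\varepsilon/\sqrt{2\pi}.
\end{equation}
The function $\psi_z$ is an average of indicators of half-lines. So the bounded solution $\varphi$ of its Stein equation satisfies $|\varphi|\leq1$ and $|\varphi'|\leq1$, see \cite[Lemma 2.3]{CGS}. The equation then gives
\[
|\varphi'(s)-\varphi'(s-t)|\leq|t|\big(1+|s|+\varepsilon^{-1}\mathbf 1_{\{|s-z|\leq\varepsilon+|t|\}}\big).
\]
If $|t|\leq2\delta_c/\sigma$, then $\varepsilon+|t|\leq2\varepsilon\delta_c$. In that case the indicator is at most $\delta_c^2\chi(s)$, where $\chi(s):=\min\{1,4\varepsilon^2/(s-z)^2\}$. Put $Y:=\sum_{c\in\Pi}|c|^{10}$. Since $S$ is a function of $N$, Lemma \ref{le:degree} with $k=5$ yields
\[
\mathcal R\leq\frac4{\sigma^3}\,\E\big[Y\big(1+|S|+\varepsilon^{-1}\chi(S)\big)\big].
\]
The mean and the variance of $Y$ are at most $b$, so that $\E[Y(1+|S|)]\leq3b$. The function $\chi$ has total variation $2$ and integral $8\varepsilon$, so that $\E\chi(S)\leq2\kappa+4\varepsilon$. It follows that $\E[Y\chi(S)]\leq b(2\kappa+4\varepsilon)+\sqrt b$, and hence
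\[
\mathcal R\leq12\eta+\frac\kappa2+16\eta+\frac1{4\sqrt b}\leq\frac\kappa2+28.25\,\eta.
\]
The first term on the right of \eqref{eq:stein} is at most $8\eta$, and $\varepsilon/\sqrt{2\pi}\leq6.4\,\eta$. By \eqref{eq:smooth}, $\kappa\leq\kappa/2+43\eta$, which proves the claim.\\
$\square$

\section{Application to maximum likelihood estimation}\label{sec:mle}

Fix non-negative functions $\lambda_1,\ldots,\lambda_p$ and non-negative symmetric kernels $g_1,\ldots,g_p$. Consider the linear model
\[
(\lambda_\theta,g_\theta):=\sum_{i=1}^p\theta_i(\lambda_i,g_i),\qquad\theta\in\Theta,
\]
where $\Theta\subset[0,\infty)^p$ is compact and convex. It includes baselines which are linear in non-negative covariates, and kernels which are histograms or mixtures. Let the true parameter $\theta^*$ be an interior point of $\Theta$. After rescaling the pairs $(\lambda_i,g_i)$, we may assume that $\theta^*=(1,\ldots,1)$. We suppose that $\Theta$ contains the ball of radius $\rho_0>0$ about $\theta^*$ and is contained in the ball of radius $\rho_1$.

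Let $N$ be a finite spatial Hawkes process with parameters $(\lambda_{\theta^*},g_{\theta^*})$. Let $\widehat\theta$ be a measurable maximizer on $\Theta$ of the concave function $\ell(\theta):=\log j_{\lambda_\theta,g_\theta}(N)$ defined by \eqref{eq:lik}. We write $\mathbf U:=\nabla\ell(\theta^*)$, $\mathbf J:=-\nabla^2\ell(\theta^*)$ and $\mathcal I:=\E\mathbf J$. The matrix $\mathcal I$ is the Fisher information.

\begin{Theorem}\label{thm:mle}
In this setting, assume that $\Lambda\geq1$ and that the smallest eigenvalue of $\mathcal I$ is at least $\iota\Lambda$, with $\iota>0$. There is a constant $C$, depending only on $h,p,\iota,\rho_0$ and $\rho_1$, such that
\begin{equation}\label{eq:linear}
\E\big|\widehat\theta-\theta^*-\mathcal I^{-1}\mathbf U\big|\leq\frac C\Lambda
\end{equation}
and, for every non-zero $v\in\R^p$,
\begin{equation}\label{eq:mle}
d_W\Big(\frac{v\cdot(\widehat\theta-\theta^*)}{\sqrt{v\cdot\mathcal I^{-1}v}},\,G\Big)\leq\frac C{\sqrt\Lambda}.
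\end{equation}
\end{Theorem}

\noindent{\it Proof.}\\
Every unit vector $u\in\R^p$ defines a bounded direction $\sum_iu_i(\lambda_i,g_i)$, with score $u\cdot\mathbf U$ and observed information $u\cdot\mathbf Ju$. By Theorem \ref{thm:score}, polarization and \eqref{eq:moments},
\begin{equation}\label{eq:L2}
\E|\mathbf U|^2+\E\|\mathbf J-\mathcal I\|^2+\Var(|N|)\leq C\Lambda,\qquad\|\mathcal I\|\leq\Lambda\,\E Z.
\end{equation}
Let $L_i$ be the Kirchhoff matrix of $N$ for the pair $(\lambda_i,g_i)$, and set $A_t:=K_N^{1/2}(\sum_it_iL_i)K_N^{1/2}$ for $t\in\R^p$. The matrices $L_i$ are positive semidefinite and sum to $L_N$, so $\|A_t\|\leq|t|$. Up to an affine function of $t$, $\ell(\theta^*+t)$ equals $\log\det(\Id+A_t)$. The derivative of the latter in the direction $u$ is $\tr((\Id+A_t)^{-1}A_u)$. Using $(\Id+A)^{-1}=\Id-A+A^2(\Id+A)^{-1}$, we get for $|t|\leq1/2$
\begin{equation}\label{eq:grad}
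\nabla\ell(\theta^*+t)=\mathbf U-\mathbf Jt+e(t),\qquad|e(t)|\leq2|N|\,|t|^2.
\end{equation}
Put $\rho:=\min\{\rho_0,1/2,\iota/(16\E Z)\}$, and let $\mathcal A$ be the event that
\[
|N|\leq2\Lambda\E Z,\qquad\|\mathbf J-\mathcal I\|\leq\iota\Lambda/4,\qquad|\mathbf U|<\iota\Lambda\rho/2.
\]
By \eqref{eq:L2} and Chebyshev's inequality, $\P(\mathcal A^c)\leq C/\Lambda$. On $\mathcal A$, \eqref{eq:grad} gives
\[
t\cdot\nabla\ell(\theta^*+t)\leq|t|\big(|\mathbf U|-\iota\Lambda|t|/2\big),\qquad|t|\leq\rho.
\]
The right-hand side is negative for $|t|=\rho$. By concavity, $\widehat t:=\widehat\theta-\theta^*$ satisfies $|\widehat t\,|<\rho$. So $\widehat\theta$ is a critical point, and the last display shows that $|\widehat t\,|\leq2|\mathbf U|/(\iota\Lambda)$. Inserting this into \eqref{eq:grad}, we find on $\mathcal A$
\[
|\widehat t-\mathcal I^{-1}\mathbf U|\leq\frac{\|\mathbf J-\mathcal I\|\,|\widehat t\,|+|e(\widehat t\,)|}{\iota\Lambda}\leq\frac C{\Lambda^2}\big(\|\mathbf J-\mathcal I\|\,|\mathbf U|+|\mathbf U|^2\big).
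\]
By \eqref{eq:L2} the right-hand side has mean at most $C/\Lambda$. The event $\mathcal A^c$ contributes at most
\[
\rho_1\P(\mathcal A^c)+\big(\E|\mathcal I^{-1}\mathbf U|^2\,\P(\mathcal A^c)\big)^{1/2}\leq C/\Lambda.
\]
This proves \eqref{eq:linear}.

Since $v\cdot\mathcal I^{-1}v\geq|v|^2/(\Lambda\E Z)$, replacing $\widehat\theta-\theta^*$ by $\mathcal I^{-1}\mathbf U$ in \eqref{eq:mle} changes the distance by at most $C/\sqrt\Lambda$. The resulting variable is the standardized score in the direction $\mathcal I^{-1}v/|\mathcal I^{-1}v|$. Theorem \ref{thm:score} applies with $\sigma^2\geq\iota\Lambda$, and \eqref{eq:mle} follows.\\
$\square$

The order in \eqref{eq:mle} cannot be improved in general. In the situation of Remark \ref{re:sharp}, take $v=\mathcal I\theta^*$. By \eqref{eq:linear}, the estimator is then a perturbation of a lattice variable, and for a Poisson process with unknown rate it is a truncated lattice variable with span $\Lambda^{-1/2}$. We now verify the assumption on $\mathcal I$ for homogeneous models.

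\begin{Corollary}\label{cor:cube}
Let $E=[0,T]^d$, $\lambda_\theta\equiv\theta_1\lambda$ with $\lambda>0$, and $g_\theta(y,x)=\sum_{i=2}^p\theta_ig_i(x-y)$. Assume that the functions $g_i\geq0$ are even and linearly independent in $L^1(\R^d)$, and that $\sum_i\int g_i<1$. Then there is a constant $C$ such that, for all large $T$ and all $v\neq0$, the distance in \eqref{eq:mle} is at most $CT^{-d/2}$.
\end{Corollary}

\noindent{\it Proof.}\\
We have $\Lambda=\lambda T^d$, so it suffices to show that $\mathcal I(u):=u\cdot\mathcal Iu\geq c\,T^d|u|^2$ for large $T$. Here $c>0$ denotes constants which depend neither on $T$ nor on $u$. Let $(\dot\lambda,\dot g)$ be the direction defined by $u=(u_1,u')$, and let $D$ be the diagonal part of $L_N$. The matrix $2D-L_N$ is diagonally dominant, so $K_N\succeq(2D)^{-1}$ in the semidefinite order. Therefore
\begin{equation}\label{eq:lower}
u\cdot\mathbf Ju=\tr(K_N\dot L_NK_N\dot L_N)\geq\frac14\sum_{x,y\in N}\frac{\dot L_N(x,y)^2}{D_N(x)D_N(y)}.
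\end{equation}
We can obtain $N$ from the stationary process $N'$ by deleting the points outside $E$ together with their descendants. Then $D_N\leq D_{N'}<\infty$ on $N$. In \eqref{eq:lower}, replace $D_N$ by $D_{N'}$ and keep only the pairs of distinct immigrants. Two applications of \eqref{eq:mecke} give
\[
T^{-d}\,\mathcal I(u)\geq\int_{\R^d}\dot g(z)^2k(z)\prod_{j=1}^d(1-|z_j|/T)_+\,\dd z,
\]
where the function $k>0$ depends neither on $T$ nor on $u$. The right-hand side is a quadratic form in $u'$ which increases with $T$. It is positive definite once the $g_i$ are linearly independent on $(-T,T)^d$. Hence $\mathcal I(u)\geq c\,T^d|u'|^2$ for large $T$.

In the same way, the diagonal terms of \eqref{eq:lower} give $\mathcal I((1,0))\geq c\,T^d$. By the triangle inequality and \eqref{eq:L2},
\[
|u_1|\sqrt{\mathcal I((1,0))}\leq\sqrt{\mathcal I(u)}+\sqrt{\Lambda\E Z}\,|u'|\leq C\sqrt{\mathcal I(u)}.
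\]
This controls $u_1$ as well, and Theorem \ref{thm:mle} applies.\\
$\square$

\section{Application to stochastic declustering}\label{sec:decl}

Declustering asks how many of the observed points are immigrants. In this section the kernel need not be symmetric.

\begin{Corollary}\label{cor:decl}
Let $N$ be a finite or a stationary spatial Hawkes process, and let $B$ be a Borel set such that $N\cap B$ is almost surely finite. Let $M$ be the number of immigrants in $B$, and set $Q:=[\lambda(x)K_N(x,x')]_{x,x'\in N\cap B}$. Conditionally on $N$, the variable $M$ has mean $\tr Q$ and variance $s^2:=\tr Q-\tr Q^2$. If $s>0$, then $\widetilde M:=(M-\tr Q)/s$ satisfies, conditionally on $N$,
\[
\max\{d_W(\widetilde M,G),\,d_K(\widetilde M,G)\}\leq\frac2s,\qquad|\mathrm{cum}_k(\widetilde M)|\leq\frac{k!}{(s/2)^{k-2}}\quad(k\geq3),
\]
where $\mathrm{cum}_k$ is the cumulant of order $k$.
\end{Corollary}

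The cumulant bound is the condition of \cite{SS} with parameters $0$ and $s/2$. So the Bernstein-type inequality and the Normal approximation with Cram\'er correction considered in \cite{KT} hold conditionally on the pattern. The moderate deviation principle holds along any sequence of patterns with $s\to\infty$.

\smallskip
\noindent{\it Proof.}\\
By \eqref{eq:cyl}, the conditional probability that all points of a set $A\subset N\cap B$ are immigrants is the principal minor of $Q$ indexed by $A$. This gives the mean and the variance.

Under $\W_{N,V}$, the generating function $\E t^M$ is proportional to the determinant of $L_{N,V}$ with $\lambda$ replaced by $t\lambda$ on $B$. If $\lambda>0$ everywhere and $\mathrm{Re}\,t>0$, this matrix is strictly diagonally dominant and hence invertible. Now let $V\uparrow N$ in the stationary case. In the finite case, replace $\lambda$ by $\lambda+\varepsilon$ in the matrix and let $\varepsilon\downarrow0$. By Hurwitz's theorem, the polynomial $\E[t^M\mid N]$ has no zero with positive real part. It therefore factors into polynomials of degree at most two with non-negative coefficients. So $M$ is conditionally distributed as a sum of independent variables with values in $\{0,1,2\}$.

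Let $X$ be one of the summands, centered, and let $\tau\leq1$ be its variance. Then $\E|X|^3\leq2\tau$. The Berry--Esseen inequality for independent sums holds with constant $1$ in both distances (see \cite{CGS}), and this gives the first bound. For complex $t$ with $|t|\leq1/2$ we have $|\E\e^{tX}-1|\leq(\e-2)\tau/4$, and so $|\log\E\e^{tX}|\leq\tau/4$. Cauchy's estimate gives $|\mathrm{cum}_k(X)|\leq k!\,2^{k-2}\tau$. The second bound follows by summation.\\
$\square$

\section{Comparison with some related literature}\label{sec:lit}

\subsection{Likelihoods and Gibbs properties}

The matrix-tree theorem is due to Kirchhoff and, in its directed form, to Tutte \cite{Tu}. It has been used before to sum over a latent tree: in graphical models \cite{MJ}, in information cascades \cite{GLK}, where time makes the matrix triangular, and in Bayesian clustering \cite{DR}. The last paper, which models a sample by a random spanning forest, is the closest in spirit to Theorem \ref{thm:finite}. We do not know of an earlier statement of \eqref{eq:lik} for spatial Hawkes processes. Work on Hawkes clusters without a time order has relied on moments and spectra \cite{BMR,MT,KTBW}. Permanental processes also have a closed-form likelihood, but permanents are infeasible to compute even for small patterns \cite{MW}.

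Markov properties of finite Poisson cluster processes with bounded clusters were proved in \cite{BLM}. Hawkes clusters are unbounded, and Theorems \ref{thm:stat} and \ref{thm:unique} concern infinite volume. The measure $\W_\xi$ is a directed version, with killing, of the wired spanning forest of \cite{BLPS}. Formula \eqref{eq:cyl} and the projection used in Section \ref{sec:lemmas} are forms of the transfer current theorem \cite{BP}.

\subsection{Gaussian approximation}

The bounds of \cite{KT} follow from \cite{LPS}, because second order differences vanish on first order Poisson integrals. They do not vanish on the score. The identity for $\Gamma$ in Step 2 of the proof of Theorem \ref{thm:score} removes the need to estimate them. It combines Stein's method on the Poisson space \cite{PSTU} with Louis' formula for the observed information \cite{Lo}, of which \eqref{eq:UJ} is an instance. The smoothing in Step 4 follows \cite{Bo}. For temporal Hawkes processes, asymptotic normality of the maximum likelihood estimator goes back to \cite{O} and uses martingales.

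The determinantal law of the roots of a random forest, and the representation of their number as an independent sum, are in \cite{AG}. Zero-free half-planes are used for central limit theorems in \cite{LPRS}. Corollary \ref{cor:decl} applies these ideas to the genealogy identified in Theorems \ref{thm:finite} and \ref{thm:stat}.

\section{Conclusion}\label{sec:concl}

Subcritical spatial Hawkes processes have an explicit conditional structure, as temporal ones do. The product of conditional intensities becomes a determinant, and the independent choice of parents becomes a spanning forest. Several questions remain open.

First, the restriction of a stationary process to a window involves hidden points outside the window, and its density is not given by \eqref{eq:lik}. Theorem \ref{thm:stat} suggests estimating equations for such data, but we have not analyzed their edge effects. Second, our proofs of concavity and of Lemma \ref{le:delete} use the symmetry of the kernel. We do not know whether Theorem \ref{thm:score} holds without it. Third, Theorem \ref{thm:unique} assumes $a>0$. At $a=0$ and $\beta=1/\e$ we expect critical Hawkes processes without immigrants to appear as Gibbs processes.

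\section{Proofs of Lemmas \ref{le:forest}, \ref{le:wired}, \ref{le:prune}, \ref{le:delete} and \ref{le:degree}}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{le:forest}}

Let $e_x$, $x\in V$, be the coordinate row vectors, and let $e_y:=0$ for $y\notin V$. Row $x$ of $L_{\xi,V}$ is $\sum_yw(x,y)(e_x-e_y)$. By multilinearity,
\[
\det L_{\xi,V}=\sum_{f:V\to\xi\cup\{\partial\}}w(f)\det[e_x-e_{f(x)}]_{x\in V}.
\]
If $f$ has a cycle, the rows along it sum to zero. Otherwise, listing parents before children makes the matrix triangular with unit diagonal. This proves the first claim.

Imposing $f(x)=y_x$ for $x\in A$ amounts to replacing the corresponding rows by $w(x,y_x)(e_x-e_{y_x})$. Multiply the modified matrix on the right by $K$. The rows with $x\notin A$ become $e_x$, and \eqref{eq:cyl} follows. In particular $\W(f(x')=\partial)=\lambda(x')K(x',x')$, which is \eqref{eq:root} for $x=x'$.

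For $x\neq x'$, replace row $x'$ by $\lambda(x')(e_{x'}-e_x)$. The determinant is then the total weight of the forests in which $x'$ is a root and $x$ does not descend from $x'$. So this event has probability $\lambda(x')(K(x',x')-K(x,x'))$, and \eqref{eq:root} follows by subtraction.

Finally, changing $f(x)$ from $y$ to $\partial$ is injective, creates no cycle and preserves $\mathcal A$. Comparing weights gives \eqref{eq:cut}.

\subsection{Proof of Lemma \ref{le:wired}}

We have $L_{\xi,V}=D(\Id-P_V)$, where $D$ is diagonal with entries $D_\xi(x)$ and $P_V$ is the transition matrix of the ancestral walk restricted to $V$. Expand the inverse in a geometric series. It shows that $\lambda K_{\xi,V}(x,x')$ is the probability that the walk started at $x$ jumps to $\partial$ from $x'$ without having left $V$. Hence $K_{\xi,V}\uparrow K_\xi$, and the probabilities \eqref{eq:cyl} converge. By \eqref{eq:cut},
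\begin{equation}\label{eq:tight}
\W_{\xi,V}(f(x)=y)\leq w(x,y)/\lambda.
\end{equation}
The right-hand side is summable in $y$. So the finite-dimensional marginals converge in total variation, and they define $\W_\xi$. Every cycle has probability zero. Inequality \eqref{eq:cut} passes to the limit for events which depend on finitely many coordinates, and extends to all events by the monotone class theorem. This proves $(i)$.

For $(ii)$, write $\xi':=\xi\cup\{x\}$ and $V':=V\cup\{x\}$, and let $R_V$ be the ratio in \eqref{eq:R}. Let $\mathcal C_V$ be the event that no point of $V$ has parent $x$. A forest in $\mathcal C_V$ consists of a forest on $V$ in $\xi$ and a free choice of $f(x)$. Hence
\begin{equation}\label{eq:CV}
R_V\,\W_{\xi',V'}\big(\mathcal C_V,\,f(x)=y,\,f|_V\in\cdot\,\big)=w(x,y)\,\W_{\xi,V}(\cdot).
\end{equation}
In particular $R_V=D_\xi(x)/\W_{\xi',V'}(\mathcal C_V)$.

Among the forests in which $x$ has a given set of children, turning these children into roots is an injection into $\mathcal C_V$. Summing over the possible sets of children gives
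\[
\W_{\xi',V'}(\mathcal C_V)\geq\prod_{z\in\xi}\big(1+w(z,x)/\lambda\big)^{-1}.
\]
The product is positive by admissibility. By \eqref{eq:tight}, the probability that $x$ has a child outside a finite set $A$ is at most $\sum_{z\in\xi\setminus A}w(z,x)/\lambda$. This bound is uniform in $V$ and tends to zero as $A\uparrow\xi$. So the probability of $\mathcal C_V$, intersected with any cylinder event, converges to the $\W_{\xi'}$-probability that $x$ is childless and that this event occurs. Therefore $R_V$ converges in $(0,\infty)$, and \eqref{eq:CV} yields \eqref{eq:childless}.

\subsection{Proof of Lemma \ref{le:prune}}

We prove the identity for sets of size $n$, by induction on $n$. The case $n=0$ is trivial. For $n\geq1$, let $k(V,f)\geq1$ be the number of points of $V$ which are childless under $f$, and put $\Phi':=\Phi/k$.

If $V$ is closed, then its points are childless under $F|_V$ exactly when they are childless under $F$. If $x$ is childless and $x\notin V'$, then $V'\cup\{x\}$ is closed in $\bF$ if and only if $V'$ is closed in $\bF-x$. So the left-hand side of \eqref{eq:prune}, restricted to $|V|=n$, equals
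\[
\E\sum_{x\text{ childless}}\ \sum_{\substack{V'\text{ closed in }\bF-x\\|V'|=n-1}}\Phi'\big(V'\cup\{x\},F|_{V'\cup\{x\}},\bF-x-V'\big).
\]
Apply \eqref{eq:leaf} to $x$, and then the induction hypothesis to $V'$. We obtain
\[
\E\int\!\!\int_{|V'|=n-1}\sum_{f'}\sum_{y\in\xi\cup V'\cup\{\partial\}}w(f')w(x,y)\,\Phi'\big(V'\cup\{x\},f'\cup\{x\mapsto y\},\bF\big)\,\dd V'\,\dd x,
\]
where $f'$ ranges over the forests on $V'$ in $\xi\cup V'$. Integrating against $\dd V'\,\dd x$ is the same as integrating against $\dd V$ and summing over $x\in V$. Each pair $(V,f)$ then appears once for each of its childless points. This cancels the factor $1/k$.

\subsection{Proof of Lemma \ref{le:delete}}

Call an unordered pair of elements of $N\cup\{\partial\}$ an edge. Since $g$ and $\dot g$ are symmetric, $w$ and $\phi=\dot w/w$ are functions of the edge. Orient each edge $e=\{e^+,e^-\}$ arbitrarily. For $\psi:N\to\R$, extended by $\psi(\partial):=0$, set
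\[
(\nabla\psi)(e):=\sqrt{w(e)}\,\big(\psi(e^+)-\psi(e^-)\big).
\]
Let $\Phi$ be the diagonal matrix with entries $\phi(e)$, so that $\|\Phi\|\leq1$. Then $L_N=\nabla^\top\nabla$ and $\dot L_N=\nabla^\top\Phi\nabla$. The matrix $P:=\nabla K_N\nabla^\top$ is the orthogonal projection onto the range of $\nabla$. It has trace $|N|$, and
\[
\tr(K_N\dot L_N)=\tr(P\Phi),\qquad J(N)=\tr(P\Phi P\Phi).
\]
Differentiating $\log\det L_N$ with respect to $\log w(e)$ shows that $P(e,e)$ is the $\W_N$-probability that the forest uses $e$. Let $P_0$ be the corresponding projection for $N\setminus c$, extended by zero to all edges.

Let $H$ be the coordinate projection onto the edges with no endpoint in $c$, and set $P_1:=HPH$. We have $0\preceq P_1\preceq\Id$. The range of $P_1$ lies in that of $H\nabla$, which is the range of $P_0$. Therefore $P_1=P_0P_1P_0\preceq P_0$.

The number $s:=\tr((\Id-H)P)$ is the $\W_N$-mean number of forest edges with an endpoint in $c$. Each of these edges joins a point of $c$ to its parent, to $\partial$ or to one of its children. By Theorem \ref{thm:finite}$(ii)$, $s\leq\delta_c$. Moreover
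\[
\tr(P_0-P_1)=(|N|-|c|)-(|N|-s)=s-|c|.
\]
Since $P_0-P_1$ is positive semidefinite,
\[
|\tr(P\Phi)-\tr(P_0\Phi)|\leq|\tr(P\Phi)-\tr(P_1\Phi)|+|\tr((P_0-P_1)\Phi)|\leq2s-|c|.
\]
Adding $\sum_{x\in c}|\dot m(x)|\leq|c|$ gives the bound for $U$.

For $J$, note that $\sum_{e'}P(e,e')^2=P(e,e)$. Hence
\[
|\tr(P\Phi P\Phi)-\tr(P_1\Phi P_1\Phi)|\leq2\sum_{e\text{ meets }c}\sum_{e'}P(e,e')^2=2s.
\]
Furthermore
\[
|\tr(P_0\Phi P_0\Phi)-\tr(P_1\Phi P_1\Phi)|=\big|\tr\big((P_0-P_1)\Phi(P_0+P_1)\Phi\big)\big|\leq2(s-|c|).
\]
The sum of the last two bounds is at most $4\delta_c$.

\subsection{Proof of Lemma \ref{le:degree}}

By H\"older's inequality and the inequality $2ab\leq a^2+b^2$,
\[
\delta_c^k\leq\sum_{x\in c}|c|^{k-1}\bar d(x)^k\leq\frac12|c|^{2k-1}+\frac12\sum_{x\in c}\bar d(x)^{2k}.
\]
Sum over the clusters. The last term becomes a sum over $N$, and the conditional Jensen inequality gives
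\[
\sum_{x\in N}\bar d(x)^{2k}\leq\E\Big[\sum_{x\in N}d(x)^{2k}\,\Big|\,N\Big].
\]
In a cluster $c$ we have $d(x)\leq|c|$ and $\sum_{x\in c}d(x)=2|c|-1$. Thus $\sum_{x\in c}d(x)^{2k}\leq2|c|^{2k}-|c|^{2k-1}$, and the claim follows.

\end{document}
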